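# Infill Asymptotics of Maximum Mean Log-Likelihood Estimation With a Growing Subsample Size

Claude

*Autonomous unpublished manuscript*

The maximum mean log-likelihood estimator of Liang et al. (2013) fits a Gaussian geostatistical model to $n$ observations by averaging the log-likelihoods of subsamples of size $m$. This article determines its infill behavior. We assume iid sites in a bounded region, a positive nugget, smooth covariates, a compact parameter space, and a regular family of spectral densities with power-law tails. The Matérn family in dimension at most three is covered, with variance, range, smoothness and anisotropy all estimated. The estimators of the tail parameters and the nugget are jointly consistent if and only if $m\to\infty$. In particular, the published consistency theorem for fixed $m$ does not hold. When $m\to\infty$ at any rate, these estimators are jointly asymptotically normal, with an explicit covariance matrix. For a spectral density decaying like $|\omega|^{-\alpha}$ in dimension $d$, the smoothness and anisotropy estimators converge at the exact rate $m^{-d/(2\alpha)}$, however large $n$ is. The nugget estimator is efficient if and only if $m/n^{\alpha/(2\alpha-d)}\to\infty$.

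KEY WORDS: Asymptotic normality; Infill asymptotics; Matérn covariance; Subsampling; $U$-statistics.

## 1. INTRODUCTION

Suppose that a spatial process is measured at sites $s_1,\dots,s_n$ in a bounded region of $\mathbb R^d$, and that

$$Y_i=\beta^T\mathbf c(s_i)+X(s_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\rm iid}{\sim}N(0,\tau^2).\tag{1}$$

Here $\mathbf c$ is a vector of covariates, $X$ is a centered stationary Gaussian field, and $\tau^2$ is the nugget. Evaluating the likelihood takes order $n^3$ operations. Liang et al. (2013) proposed to maximize instead the average log-likelihood of all subsamples of size $m$. Their resampling-based stochastic approximation (RSA) algorithm seeks this maximum mean log-likelihood estimator (MMLE) using only $m\times m$ matrices.

Two questions arise. The first is how the MMLE behaves as the sites become dense. Theorems 1 and 2 of Liang et al. assert consistency and asymptotic normality for fixed $m$. The second, which their Section 7 leaves open, is how $m$ should grow with $n$.

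The full likelihood, $m=n$, is now well understood. Zhang (2004) showed that only one combination of the Matérn variance and range is consistently estimable when $d\le3$. With a nugget, Chen et al. (2000) found the limit law for the Ornstein–Uhlenbeck process, and Tang et al. (2021) treated Matérn fields under eigenvalue assumptions. Simas and Wallin (2026) allowed unknown smoothness on noiseless grids. Castruccio (2026) proved efficiency of maximum likelihood for a broad class of power-law spectra, allowing a nugget, irregular sites and unknown smoothness.

Less is known for averages of small likelihoods. Bachoc et al. (2019) showed that pairwise likelihood can be inconsistent on the line. The closest work is Chen et al. (2022), who studied minibatch gradient iterates with a known correlation function. For sufficiently fast polynomial eigenvalue decay, they bounded the squared error of the nugget, with a statistical term of order $m^{-1/2+\epsilon}$ at best. Their guarantee for the signal variance requires exponential eigenvalue decay. These results are upper bounds rather than limit laws.

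This article answers both questions under conditions (A1)–(A3) below, which require iid sites, a positive nugget, smooth covariates and a regular power-law spectral tail. Theorem 1 shows that $m\to\infty$ is necessary and sufficient for consistency of the estimable parameters, which corrects the fixed-$m$ claim. Theorem 2, the main result, gives their joint limit law for every sequence $m\to\infty$ with $m\le n$ and every nonrandom weighting of the subsamples. The range and the trend are fitted along with the other parameters and need not be consistently estimable. The main technical step is an asymptotic formula for the covariance between the scores of two overlapping subsamples.

Section 2 defines the estimator and states the conditions. Section 3 gives the asymptotic theory, and Section 4 applies it to the choice of $m$. Section 5 discusses the scope of the results. The proofs are in the Appendix.

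## 2. THE MAXIMUM MEAN LOG-LIKELIHOOD APPROACH

For an $m$-subset $S$ of $\{1,\dots,n\}$, let $l_S(\theta)$ and $\Sigma_S(\theta)$ be the log-likelihood and covariance matrix of $Y_S=(Y_i)_{i\in S}$ given the sites. Take nonrandom weights $w_S\ge0$ with sum one, and let $\tilde\theta_n$ be any measurable maximizer over $\Theta$ of

$$M_n(\theta)=\sum_Sw_S\,l_S(\theta).\tag{2}$$

*Equal weights*, $w_S=\binom nm^{-1}$, give the MMLE. Other choices give a single subsample, a partition of the data, or a finite list of subsamples. The weights enter the limit law only through

$$\rho_k=\sum_{S,S'}w_Sw_{S'}\Big(\frac{|S\cap S'|}{m}\Big)^k,\qquad k=1,2.$$

For equal weights, $\rho_1=m/n$ and $\rho_2=(m/n)^2+O(1/n)$.

Write $\operatorname{cov}\{X(s),X(s')\}=(2\pi)^{-d}\int e^{i\omega\cdot(s-s')}f_\theta(\omega)\,d\omega$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. We consider spectral densities

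$$f_\theta(\omega)=\kappa\langle\omega\rangle^{-\alpha}\exp\{h_\eta(\omega/|\omega|)+\zeta_{\eta,\phi}(\omega)\},\qquad\eta=(\alpha,\gamma).\tag{3}$$

Thus $\kappa$ is the tail coefficient, $\alpha$ governs smoothness, $\gamma$ governs anisotropy, and $\phi$ contains range parameters. Put $\vartheta=(\log\kappa,\alpha,\gamma,\log\tau^2)$ and $\theta=(\vartheta,\phi,\beta)$. A subscript $0$ marks true values. Any of $\alpha,\gamma,\phi,\beta$ may be known, in which case the corresponding coordinates are deleted throughout.

**(A1)** The sites are iid with a density $g$ that is bounded, continuous almost everywhere, and zero outside a closed ball $D$. The sites, the field and the errors are independent. The covariates are $C^\infty$ functions on $\mathbb R^d$.

**(A2)** $\Theta$ is a compact rectangle containing $\theta_0$, on which $\alpha>d$, and $\vartheta_0$ is interior to its range. The function $h_\eta(e)$ is even in the unit vector $e$ and $C^\infty$ in $(\eta,e)$. The function $\zeta_{\eta,\phi}(\omega)$ is even and measurable in $\omega$ and $C^\infty$ in $(\eta,\phi)$. For some $\delta\in(d/2,d)$, $\zeta$ and each of its parameter derivatives are bounded on $\Theta$ by a multiple of $\langle\omega\rangle^{-\delta}$.

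**(A3)** The function $h_{\alpha_0,\gamma}-h_{\eta_0}$ is constant only if $\gamma=\gamma_0$. The constant $1$ and the components of $\nabla_\gamma h_{\eta_0}$ are linearly independent on the unit sphere.

As an illustration, take the Matérn family

$$f_\theta(\omega)=\kappa(\phi^{-2}+\omega^TB_\gamma\omega)^{-\alpha/2},\qquad\alpha=2\nu+d,\quad\phi>0,$$

where $\gamma\mapsto B_\gamma$ is a smooth injective immersion into the positive definite matrices of determinant one. With $e=\omega/|\omega|$,

$$h_\eta(e)=-\frac\alpha2\log(e^TB_\gamma e),\qquad\zeta_{\eta,\phi}(\omega)=-\frac\alpha2\log\frac{|\omega|^2+(\phi^2e^TB_\gamma e)^{-1}}{|\omega|^2+1}.$$

Here $\zeta$ and its parameter derivatives are $O(\langle\omega\rangle^{-2})$, so the spectral conditions in (A2) hold for $d\le3$. Condition (A3) holds because the determinant constraint excludes both finite and infinitesimal rescalings of $B_{\gamma_0}$.

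## 3. INFILL ASYMPTOTICS OF $\tilde\theta_n$

Throughout, $m=m_n\le n$ and $n\to\infty$. The positive constants $c$ and $C$ do not depend on $n$, $m$, the weights or the sites.

### 3.1 Convergence of $\tilde\theta_n$

Let $\mathcal A_S(\theta)=E[e^{\{l_S(\theta)-l_S(\theta_0)\}/2}\mid\text{sites}]$ be the Hellinger affinity for one subsample. Lemma 1 shows that a typical subsample separates $\vartheta_0$ from other values, whatever $\phi$ and $\beta$ are.

**Lemma 1.** Assume (A1)–(A3) and $m\to\infty$. There are $\epsilon>0$ and events $\mathcal G_S$, determined by the sites in $S$, such that $\min_SP(\mathcal G_S)\to1$ and, on $\mathcal G_S$,

$$\mathcal A_S(\theta)\le\exp(-cm^\epsilon)\quad\text{for all }\theta\in\Theta\text{ with }|\vartheta-\vartheta_0|\ge Cm^{-\epsilon}.$$

**Theorem 1.** Assume (A1)–(A3). Then $\tilde\vartheta_n\to\vartheta_0$ in probability if and only if $m\to\infty$. More precisely:

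(a) If $m\to\infty$, then $P(|\tilde\vartheta_n-\vartheta_0|\le Cm^{-\epsilon})\to1$, with $\epsilon$ as in Lemma 1.

(b) For each $m$ there is $c_m>0$ such that, for all $n\ge m$ and all weights, $\tilde\kappa_n$ or $\tilde\tau_n^2$ is an endpoint of its range with probability at least $c_m$.

(c) If $m$ is fixed and the weights are equal, then $\lim_{x\downarrow0}\limsup_nP(|\tilde\theta_n-\theta_0|\le x)=0$.

*Remark 1.* In the planar exponential model with constant mean and $m\ge2$, the expected log-likelihood has the unique maximizer $\theta_0$. Parts (b) and (c) therefore contradict Theorem 1 of Liang et al. (2013). The difficulty lies in their Lemma 1, according to which a $U$-statistic of the field converges to its expectation. Even the sample mean of $X$ converges to the random variable $\int Xg$; see Lahiri (1996) for such limits.

The conclusion of their Theorem 2 also fails in this model, even with $\phi$ and $\beta$ known. The proof of (c) shows that the variance of the score does not vanish, and an estimator confined to a compact set cannot have a normal limit with nonzero covariance.

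### 3.2 Asymptotic Normality of $\tilde\vartheta_n$

Set

$$\lambda=d/\alpha_0\in(0,1),\qquad L=m^{1/\alpha_0},\qquad N=L^d=m^\lambda.$$

In a subsample, signal and noise are comparable at frequencies of order $L$. We replace $\vartheta$ by the coordinates

$$v=\log\frac{\tau^2}{\tau_0^2},\qquad u=\Big(\log\frac\kappa{\kappa_0}-v-(\alpha-\alpha_0)\log L,\ \ \alpha-\alpha_0,\ \ \gamma-\gamma_0\Big).$$

Such centering is standard when smoothness is unknown (Brouste and Fukasawa 2018; Castruccio 2026). For $s\in\mathbb R^d$ and $\xi\ne0$, define

$$t(\xi)=\frac{\kappa_0}{\tau_0^2}|\xi|^{-\alpha_0}e^{h_{\eta_0}(\xi/|\xi|)},\qquad p(s,\xi)=\frac{g(s)t(\xi)}{1+g(s)t(\xi)},\qquad q=1-p,$$

and the column vector

$$b(\xi)=\big(1,\ -\log|\xi|+\partial_\alpha h_{\eta_0}(\xi/|\xi|),\ \nabla_\gamma h_{\eta_0}(\xi/|\xi|)\big).$$

With $\mathcal I[F]=(2\pi)^{-d}\iint F\,ds\,d\xi$, put

$$J=\mathcal I[bb^Tp^2],\qquad\psi=J^{-1}\mathcal I[bp],\qquad p_*=p-p^2b^T\psi,$$

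$$\Gamma_n=\mathcal I\big[bb^Tp^2(p^2+2\rho_1pq+\rho_2q^2)\big].$$

These integrals are finite because $p\le C\,1_D(s)\min(1,|\xi|^{-\alpha_0})$. By (A3), $J$ is positive definite.

In Lemmas 2–4 and the Appendix we take $\beta_0=0$ and $\tau_0=1$. Shifting and rescaling the data achieves this without changing $u$, $v$ or $t$. Write

$$f=f_{\theta_0},\quad\Sigma_S=\Sigma_S(\theta_0),\quad R_S=\Sigma_S^{-1/2},\quad z_S=R_SY_S,\quad e_\omega=(e^{i\omega\cdot s_j})_{j\in S}.$$

For a real even function $a$ with $\int|a|f<\infty$, let

$$K_S[a]=(2\pi)^{-d}\int af\,e_\omega e_\omega^*\,d\omega,\qquad P_S[a]=R_SK_S[a]R_S.$$

The operator, trace and Frobenius norms are denoted by $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Lemma 2 holds for every configuration of sites in $D$.

**Lemma 2.** Under (A1) and (A2), $|R_S(\beta^T\mathbf c(s_i))_{i\in S}|\le C|\beta|$, and

$$f(\omega)|R_Se_\omega|^2\le C\min(1,m\langle\omega\rangle^{-\alpha_0}),\tag{4}$$

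$$\|P_S[a]\|_k^k\le C\int|a(\omega)|^k\min(1,m\langle\omega\rangle^{-\alpha_0})\,d\omega,\qquad k=1,2.\tag{5}$$

Let $b_m=\nabla_u\log(f_\theta/\tau^2)$, evaluated at $\theta_0$, and let $P_{S,j}=P_S[b_{m,j}]$. The derivatives of $M_n$ in $u$ and $v$ at $\theta_0$ are

$$Z_{u,j}=\tfrac12\sum_Sw_S(z_S^TP_{S,j}z_S-\operatorname{tr}P_{S,j}),\qquad Z_v=\tfrac12\sum_Sw_S(|z_S|^2-m).$$

Lemma 3 evaluates the traces that determine their covariances.

**Lemma 3.** Assume (A1), (A2) and $m\to\infty$. Let $r=|S\cap S'|/m$ and $W=\operatorname{cov}(z_S,z_{S'}\mid\text{sites})$. Then

$$\begin{aligned}
\text{(i)}\quad&\operatorname{tr}P_{S,j}=N\mathcal I[b_jp]+o(N),\\
\text{(ii)}\quad&\operatorname{tr}(P_{S,j}WP_{S',k}W^T)=N\mathcal I[b_jb_kp^2(p+rq)^2]+o(N),\\
\text{(iii)}\quad&\operatorname{tr}(P_{S,j}WW^T)=N\mathcal I[b_jp\{(p+rq)^2+r(1-r)q\}]+o(N),\\
\text{(iv)}\quad&\operatorname{tr}(WW^T)=rm+N(1-r)^2\mathcal I[p^2]+o(N).
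\end{aligned}$$

The remainders are $o(N)$ in $L^1$, uniformly over $S$ and $S'$.

Lemma 4 linearizes the estimator. Its remainder for $\tilde v_n$ is small enough to be useful when $n$ is much larger than $m$.

**Lemma 4.** Assume (A1)–(A3) and $m\to\infty$. Then

$$\tilde u_n=\frac2NJ^{-1}Z_u+o_p(N^{-1/2}),\qquad\tilde v_n=\frac{2+o_p(1)}m\big\{Z_v-\psi^TZ_u+o_p(N^{1/2})\big\}.$$

**Theorem 2.** Assume (A1)–(A3). For every sequence $m\to\infty$ with $m\le n$ and every sequence of nonrandom weights,

$$\Omega_n^{-1/2}\begin{pmatrix}\tilde u_n\\\tilde v_n\end{pmatrix}\Rightarrow N(0,I),$$

where

$$\Omega_n=2\begin{pmatrix}m^{-\lambda}J^{-1}\Gamma_nJ^{-1}&m^{-1}J^{-1}\mathcal I[bp^2p_*]\\[3pt]m^{-1}\mathcal I[bp^2p_*]^TJ^{-1}&\rho_1m^{-1}+m^{\lambda-2}\mathcal I[p_*^2]\end{pmatrix}.\tag{6}$$

The matrix $\Omega_n$ is positive definite, $\mathcal I[p_*^2]>0$, and the eigenvalues of $\Gamma_n$ are bounded away from zero and infinity.

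*Remark 2.* The law does not depend on $\phi_0$ or $\beta_0$, nor on whether they are estimated. At $m=n$ we have $\Gamma_n=J$, and (6) reduces asymptotically to the inverse Fisher information, in agreement with the full-likelihood theory cited in Section 1. The contribution of Theorem 2 is the range $m<n$.

*Remark 3.* If $\pi_i=\sum_{S\ni i}w_S$, then $\rho_1=\sum_i\pi_i^2/m\ge m/n$. Also $\rho_2\ge\rho_1^2$. Equal weights therefore minimize both diagonal blocks of (6) asymptotically.

## 4. CHOICE OF THE SUBSAMPLE SIZE

The tail parameters and the nugget make different demands on $m$.

**Corollary 1.** Assume (A1)–(A3), equal weights and $m\to\infty$.

(a) The exact convergence rate of $\tilde\alpha_n$ and $\tilde\gamma_n$ is $m^{-\lambda/2}$. That of $\tilde\kappa_n$ is $m^{-\lambda/2}\log m$ if $\alpha$ is estimated and $m^{-\lambda/2}$ if it is known. These match the full-likelihood rates if and only if $\liminf m/n>0$.

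(b) $\sqrt n\log(\tilde\tau_n^2/\tau_0^2)\Rightarrow N(0,2)$ if and only if $m^{2-\lambda}/n\to\infty$. If $m^{2-\lambda}/n\to x\in(0,\infty)$, the limit is $N(0,2+2\mathcal I[p_*^2]/x)$. If $m^{2-\lambda}/n\to0$, then

$$m^{1-\lambda/2}\log(\tilde\tau_n^2/\tau_0^2)\Rightarrow N(0,2\mathcal I[p_*^2]).$$

The variance $2/n$ in (b) is the efficiency bound even when the errors are observed directly. The nugget can thus be estimated efficiently with $m=o(n)$.

When smoothness and anisotropy are known, the constants have closed forms.

**Corollary 2.** Under the conditions of Theorem 2, with $\alpha$ and $\gamma$ known, $\log\tilde\kappa_n$ has asymptotic variance

$$\frac{2}{Jm^\lambda}\cdot\frac{(2-\lambda)(3-\lambda)+2\lambda(2-\lambda)\rho_1+\lambda(1+\lambda)\rho_2}{6}.\tag{7}$$

With $\mathrm B$ denoting the beta function,

$$J=\frac{\mathrm B(\lambda,2-\lambda)}{(2\pi)^d\alpha_0}\Big(\frac{\kappa_0}{\tau_0^2}\Big)^\lambda\int g^\lambda\,ds\int_{|e|=1}\exp\{\lambda h_{\eta_0}(e)\}\,de,\qquad\mathcal I[p_*^2]=\frac{\lambda(1+\lambda)}{6(1-\lambda)^2}J.$$

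For all $n$ and all weights, (7) exceeds $2/\{J(3m)^\lambda\}$, the asymptotic variance of maximum likelihood based on $3m$ observations.

For example, consider the planar exponential covariance $\sigma^2e^{-|s-s'|/\phi}$ used by Liang et al. (2013). Here $\kappa=2\pi\sigma^2/\phi$, $\lambda=2/3$, and $J=(\kappa_0/\tau_0^2)^{2/3}\int g^{2/3}/(9\sqrt3)$. For equal weights, $m\to\infty$ and $m=o(n)$, the asymptotic variances of $\log(\tilde\sigma_n^2/\tilde\phi_n)$ and $\log\tilde\tau_n^2$ are

$$\frac{28}{27J}\,m^{-2/3}\qquad\text{and}\qquad\frac2n+\frac{10J}3\,m^{-4/3}.$$

The first equals that of maximum likelihood based on about $2.68m$ observations. The second is efficient exactly when $m/n^{3/4}\to\infty$.

The absence of $n$ from the first variance agrees qualitatively with Tables 1 and 3 of Liang et al. At $m=700$, their standard error for $\phi/\sigma^2$ is $0.659$ when $n=2{,}000$ and $0.677$ when $n=50{,}000$.

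## 5. DISCUSSION

A subsample of size $m$ resolves the field up to frequencies of order $m^{1/\alpha_0}$, and all subsamples see the same realization of those frequencies. Averaging reduces the variation due to the sites and the errors, but it leaves the variation due to the field. The latter is the term $\mathcal I[bb^Tp^4]$ of $\Gamma_n$, which remains when $\rho_1=\rho_2=0$.

The results concern the global maximizer of (2) and do not include the optimization error of a finite RSA run. The conditions exclude a zero nugget, rough covariates, spectra without a power-law tail, and an unknown Matérn range when $d\ge4$. The weights may not depend on the sites. Subsamples of neighboring sites resolve higher frequencies, and the limitations in Section 4 need not apply to them.

## APPENDIX

Write $\hat G(\omega)=\int G(s)e^{-i\omega\cdot s}ds$, and let $[\alpha_-,\alpha_+]$ be the range of $\alpha$. Let $O$ be the open set of points having a neighborhood on which $g$ is bounded away from zero. By (A1), $\int_Og=1$. Vectors and matrices indexed by subsets are padded with zeros when necessary, and $E_T$ is the coordinate projection onto $T$.

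Let $\mathcal H=L^2(\mathbb R^d,(2\pi)^{-d}dy)$, with inner products conjugate-linear in the first argument. Put

$$k_s(y)=f(y)^{1/2}e^{-iy\cdot s},\qquad\Phi_SH=(\langle k_{s_i},H\rangle)_{i\in S},\qquad V_S=R_S\Phi_S.$$

Then $\Sigma_S=I+\Phi_S\Phi_S^*$ and $V_SV_S^*=I-R_S^2$, so $R_S$ and $V_S$ are contractions. For bounded $a$, acting by multiplication, $P_S[a]=V_SaV_S^*$.

### Proof of Lemma 1

Let $k=\lceil m^{3\epsilon}\rceil$, with $\epsilon$ small. Suppose that a $k\times m$ matrix $B$, depending only on the sites, and a positive function $t_B$ satisfy

$$B\Sigma_S(\theta)B^T/t_B(\theta)=I+O(k^{-2})\quad\text{entrywise, uniformly on }\Theta.\tag{A.1}$$

Put $\Delta_B=\log\{t_B(\theta)/t_B(\theta_0)\}$. The eigenvalues $x_i$ of $B\Sigma_S(\theta)B^T$ relative to $B\Sigma_SB^T$ then satisfy $\log x_i=\Delta_B+O(1/k)$. Passing from $Y_S$ to $BY_S$ cannot decrease the affinity, and neither can setting the two Gaussian means equal. Hence

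$$\mathcal A_S(\theta)\le\prod_{i=1}^k\cosh(\tfrac12\log x_i)^{-1/2}\le e^{-ck^{1/3}}\quad\text{if }|\Delta_B|\ge k^{-1/3}.\tag{A.2}$$

We construct finitely many matrices satisfying (A.1).

*The nugget.* Cover $D$ by at most $m/2$ disjoint cubes of side $Cm^{-1/d}$. Pairing sites within cubes gives at least $m/4$ disjoint pairs. Let $BY_S$ consist of $k$ of the differences $(Y_i-Y_j)/\sqrt2$. Since $f_\theta\le C\langle\omega\rangle^{-\alpha_-}$, we have $\operatorname{var}_\theta\{X(s)-X(s')\}\le C|s-s'|^c$. Thus (A.1) holds with $t_B=\tau^2$ if $\epsilon$ is small.

*The tail.* Fix a unit vector $e$, a radius $\Lambda\in\{k^6,k^{12}\}$, and a real $\chi\in C_c^\infty(O)$ with $\int\chi^2=2$. For $1\le j\le k$ put

$$\omega_j=(\Lambda+j\Lambda^{1/2})e,\qquad G_j(s)=\chi(s)\cos(\omega_j\cdot s),\qquad X_j=\int G_jX,$$

and let $t_B(\theta)=\kappa\Lambda^{-\alpha}\exp h_\eta(e)$.

The balls of radius $\Lambda^{1/2}/3$ about the points $\pm\omega_j$ are disjoint. On them, $f_\theta=t_B(\theta)\{1+O(k\Lambda^{-1/2})\}$ by (A2). The $L^2$ norm of $\hat G_j$ outside its own two balls decays faster than every power of $\Lambda$, as does $\int G_j^2-1$. Since $f_\theta\le C$ and $t_B\ge c\Lambda^{-\alpha_+}$, Plancherel's identity gives

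$$\operatorname{cov}_\theta(X_j,X_l)=t_B(\theta)\{1_{j=l}+O(k^{-2})\}.\tag{A.3}$$

Define $(BY_S)_j=m^{-1}\sum_{i\in S}(G_j/g)(s_i)Y_i$. The functions $G_j/g$ are uniformly bounded. Given the sites, $\operatorname{var}_\theta\{(BY_S)_j-X_j\}\le C(m^{-1}+U_j)$ for all $\theta$, where

$$U_j=\int\langle\omega\rangle^{-\alpha_-}\Big|\frac1m\sum_{i\in S}(G_j/g)(s_i)e^{-i\omega\cdot s_i}-\hat G_j(\omega)\Big|^2d\omega.$$

We have $EU_j\le C/m$, so $\max_jU_j\le m^{-1/2}$ with probability at least $1-Ckm^{-1/2}$. Choose $\epsilon$ so that $m^{-1/2}k^{12\alpha_++4}\to0$. On this event the variance above is at most $Ck^{-4}t_B(\theta)$. Then (A.3) and the Cauchy–Schwarz inequality give (A.1).

*Identification.* There is a finite set $\mathcal E$ of unit vectors such that, on $\Theta$,

$$|\log(\kappa/\kappa_0)|+|\gamma-\gamma_0|\le C\max_{e\in\mathcal E}|\log(\kappa/\kappa_0)+h_{\alpha_0,\gamma}(e)-h_{\eta_0}(e)|.\tag{A.4}$$

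Indeed, the linear independence in (A3) provides finitely many directions for which the Jacobian at the truth is injective. This gives (A.4) near the truth. The first part of (A3) and a finite subcover handle the remaining compact set.

Let $\mathcal G_S$ be the intersection of the events above over $e\in\mathcal E$ and both radii. Suppose that $|\Delta_B|<k^{-1/3}$ for every matrix constructed. Then $|\log\tau^2|<k^{-1/3}$, and comparing the two radii gives $6|\alpha-\alpha_0|\log k\le2k^{-1/3}$. The right side of (A.4) is therefore $O(k^{-1/3})$, so $|\vartheta-\vartheta_0|<Cm^{-\epsilon}$. For every other $\theta$, (A.2) applies. ∎

### Proof of Theorem 1

(a) We use the classical affinity and covering argument (Le Cam 1973). By Markov's inequality, $\sum_Sw_S1_{\mathcal G_S}\ge1/2$ with probability tending to one. On this event, Hölder's inequality gives

$$E[e^{\{M_n(\theta)-M_n(\theta_0)\}/2}\mid\text{sites}]\le\prod_S\mathcal A_S(\theta)^{w_S}\le e^{-cm^\epsilon/2}$$

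for every $\theta$ in $\Theta'=\{\theta\in\Theta:|\vartheta-\vartheta_0|\ge Cm^{-\epsilon}\}$. Take an $m^{-3}$-net of $\Theta'$ with at most $m^C$ points. By a union bound, $M_n<M_n(\theta_0)-1$ on the net with probability tending to one.

The matrices $\Sigma_S(\theta)^{-1}$ have bounded norm, and the first derivatives of $\Sigma_S(\theta)$ have norm at most $Cm$. Hence $E\sup_\Theta|\nabla M_n|\le Cm^2$. It follows that $\sup_{\Theta'}M_n<M_n(\theta_0)$ with probability tending to one.

(b) Let $\mathcal D=\partial/\partial\log\kappa+\partial/\partial\log\tau^2$, and let $\mu_S=(\beta^T\mathbf c(s_i))_{i\in S}$. Then

$$2\mathcal DM_n(\theta)=\sum_Sw_S(Y_S-\mu_S)^T\Sigma_S(\theta)^{-1}(Y_S-\mu_S)-m.$$

If neither $\tilde\kappa_n$ nor $\tilde\tau_n^2$ is an endpoint, this vanishes at $\tilde\theta_n$. Since $\Sigma_S(\theta)\le CmI$ and the trend is bounded, the average $\bar Y=\sum_Sw_Sm^{-1}\sum_{i\in S}Y_i$ must then satisfy $|\bar Y|\le C\sqrt m$.

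Given the sites, $\bar Y$ is centered Gaussian with variance at most $C$. The expectation of this conditional variance is

$$\operatorname{var}\bar Y\ge\operatorname{var}E(\bar Y\mid X)=(2\pi)^{-d}\int f|\hat g|^2>0.$$

The conditional variance therefore exceeds a fixed positive constant with probability bounded away from zero. Thus $P(|\bar Y|>C\sqrt m)\ge c_m$. A sequence $m_n$ that does not tend to infinity has a constant subsequence, so (a) and (b) prove the stated equivalence.

(c) Given $X$, the score $Z_v=\mathcal DM_n(\theta_0)$ is a $U$-statistic of the iid pairs $(s_i,\varepsilon_i)$. Its conditional variance is at most $m/n$ times that of its kernel (Hoeffding 1948). Hence $Z_v$ converges in $L^2$ to

$$Z_\infty=\text{const}+\tfrac12\mathcal Q(X),\qquad\mathcal Q(x)=E(x_S^T\Sigma_S^{-1}x_S),\quad x_S=(x(s_i))_{i\in S}.$$

Since $I\le\Sigma_S\le CmI$, the quadratic form $\mathcal Q$ is equivalent to the squared norm of $L^2(g)$. In that space write $X=Zx+X'$, where $x\ne0$ is nonrandom and $Z$ is standard normal and independent of $X'$. Given $X'$, the variable $Z_\infty$ is a quadratic polynomial in $Z$ with positive leading coefficient. It therefore has no atoms.

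For small $y>0$, the event $|\tilde\theta_n-\theta_0|\le y$ implies $|Z_v|\le y\sup_\Theta|\nabla\mathcal DM_n|$. The supremum has expectation at most a constant $C_m$. The event thus has probability at most $P(|Z_v|\le\sqrt y)+C_m\sqrt y$. Let $n\to\infty$ and then $y\downarrow0$. ∎

### Proof of Lemma 2

Take $\chi\in C_c^\infty$ equal to one on $D$. For smooth $F$, Fourier inversion gives $(F(s_i))_{i\in S}=\Phi_S(\widehat{\chi F}/f^{1/2})$. Since $V_S$ is a contraction,

$$|R_S(F(s_i))_{i\in S}|^2\le C\int|\widehat{\chi F}(y)|^2\langle y\rangle^{\alpha_0}dy.$$

This proves the bound for the trend. For $F(s)=e^{i\omega\cdot s}$, the right side is at most $C\langle\omega\rangle^{\alpha_0}$, because $\langle y\rangle\le\sqrt2\langle\omega\rangle\langle y-\omega\rangle$. Also $|R_Se_\omega|^2\le m$, which proves (4).

Integrating (4) gives (5) for $k=1$. For bounded $a$,

$$\|V_SaV_S^*\|_2^2\le\|aV_S^*\|_2^2=\operatorname{tr}P_S[a^2].$$

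This gives the case $k=2$, and truncation removes the boundedness. ∎

### Proof of Lemma 3

The formulas are of Szegő–Widom type (Widom 1963), and $p$ is the transfer function familiar from equivalent kernels (Silverman 1984). We prove them directly, by finding how each matrix acts on modulated plane waves.

Let $T=S\cap S'$. For uniformity it suffices to treat an arbitrary sequence of pairs along which $r$ converges. Fix $\xi\ne0$, and write $\omega=L\xi$ and $t=t(\xi)$. For $F\in L^2(g)$, $G\in L^2(\mathbb R^d)$ and $U\in\{S,S',T\}$, define

$$x_U(F)=m^{-1/2}\big(F(s_j)e^{i\omega\cdot s_j}\big)_{j\in U},\qquad x_S^\perp(F)=x_T(F)-r\,x_S(F),\qquad H(G)=\hat G(\cdot-\omega).$$

Write $\approx$ when the norm of a difference tends to zero in probability. We have $E|x_U(F)|^2\le\int|F|^2g$ and $\|H(G)\|^2=\int|G|^2$. Linear relations involving contractions therefore extend from dense sets of functions $F$ and $G$. By the law of large numbers,

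$$\begin{gathered}\langle x_S(F),x_S(F')\rangle\approx\int\bar FF'g,\qquad\langle x_S(F),x_S^\perp(F')\rangle\approx0,\\|x_S^\perp(F)|^2\approx r(1-r)\int|F|^2g.\end{gathered}\tag{A.5}$$

All relations below also hold with $S$ and $S'$ interchanged.

*Step 1: the action of $\Phi_S$.* For fixed $y$ we have $mf(\omega+y)\to t$. Moreover, $mf(\omega+y)\le C|\xi|^{-\alpha_0}\langle y\rangle^{\alpha_0}$. For $G\in C_c^\infty$ and $k=1,2$, dominated convergence gives

$$(2\pi)^{-d}\int\{mf(\omega+y)\}^{k/2}\hat G(y)e^{iy\cdot s}dy\to t^{k/2}G(s)\quad\text{uniformly in }s.\tag{A.6}$$

In particular, $\Phi_SH(G)\approx x_S(t^{1/2}G)$.

*Step 2: the action of $R_S$.* We first show that $\Sigma_S^{-1}\Phi_SH\approx0$ for each fixed $H\in\mathcal H$. Let $\mathcal CH=E\{k_{s_1}\langle k_{s_1},H\rangle\}$. If $\mathcal CH=0$, then $\Phi_SH=0$ almost surely. If $H=\mathcal CH'$, then $H\approx m^{-1}\Phi_S^*\Phi_SH'$ by the law of large numbers, and

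$$|\Sigma_S^{-1}\Phi_S\Phi_S^*\Phi_SH'|/m\le|\Phi_SH'|/m\le Cm^{-1/2}\|H'\|.$$

The kernel and range of the self-adjoint operator $\mathcal C$ span a dense subspace, and $\Sigma_S^{-1}\Phi_S$ is a contraction. The claim follows.

Now take $F=G/g$ with $G\in C_c^\infty(O)$. Such functions are bounded. They are dense in $L^2(g)$, since a function orthogonal to all of them vanishes almost everywhere on $O$. Separate $\Phi_S^*x_T(F)$ into its mean and a centered part:

$$\Phi_S^*x_T(F)=r(mf)^{1/2}H(G)+\Xi.$$

The summands of $\Xi$ are independent, so $E\|\Pi\Xi\|^2\le\|F\|_\infty^2E\|\Pi k_{s_1}\|^2$ for every nonrandom orthogonal projection $\Pi$. Thus $\Xi$ is bounded in $L^2$, and its component outside a suitable fixed finite-dimensional subspace is arbitrarily small in $L^2$. The preceding claim gives $\Sigma_S^{-1}\Phi_S\Xi\approx0$. Applying (A.6) with $k=2$ to the mean, we obtain

$$(I-\Sigma_S^{-1})x_T(F)\approx r\,\Sigma_S^{-1}x_S(tgF).\tag{A.7}$$

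This extends to all $F\in L^2(g)$.

The same argument applies with $T$ replaced by $S$ and $r$ by $1$. It then gives $\Sigma_S^{-1}x_S(F)\approx x_S(qF)$. Subtracting $r$ times that case of (A.7) from the general case gives $\Sigma_S^{-1}x_S^\perp(F)\approx x_S^\perp(F)$. Approximating the square root uniformly on $[0,1]$ by polynomials yields

$$R_Sx_S(F)\approx x_S(q^{1/2}F),\qquad R_Sx_S^\perp(F)\approx x_S^\perp(F).\tag{A.8}$$

*Step 3: the remaining operators.* Steps 1 and 2 give $V_SH(G)\approx x_S((tq)^{1/2}G)$ for all $G\in L^2(\mathbb R^d)$. Take $G=(tq)^{1/2}gF$. Since $V_SV_S^*=I-R_S^2$ and $tqg=p$, the three quantities

$$\|V_S^*x_S(F)\|^2,\qquad\|H(G)\|^2,\qquad\langle V_S^*x_S(F),H(G)\rangle$$

all converge in probability to $\int p|F|^2g$. Hence $V_S^*x_S(F)\approx H(G)$. The same identity for $V_SV_S^*$ gives $V_S^*x_S^\perp(F)\approx0$.

Let $a$ be bounded, even and continuous away from zero, and put $a_L=a(\cdot/L)$. Dominated convergence gives $a_LH(G)\approx a(\xi)H(G)$. Consequently,

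$$P_S[a_L]x_S(F)\approx a(\xi)x_S(pF),\qquad P_S[a_L]x_S^\perp(F)\approx0.\tag{A.9}$$

The matrix $W$ is a contraction. It equals $W_1+W_2$, with $W_1=V_SV_{S'}^*$ and $W_2=R_SE_TR_{S'}$. The preceding relations give

$$W_1^Tx_S(F)\approx x_{S'}(pF),\qquad W_2^Tx_S(F)\approx x_{S'}(rqF)+x_{S'}^\perp(q^{1/2}F).\tag{A.10}$$

*Step 4: traces.* For $U\in\{S,S'\}$ and any matrix $B$,

$$\frac1N\operatorname{tr}(V_Sa_LV_U^*B)=(2\pi)^{-d}\int a(\xi)\,mf(L\xi)\,\langle R_Ux_U(1),BR_Sx_S(1)\rangle\,d\xi.\tag{A.11}$$

If $\|B\|\le C$, then (4) bounds the integrand by the nonrandom integrable function $C\min(1,|\xi|^{-\alpha_0})$. Convergence in probability for each $\xi$ therefore implies $L^1$ convergence of the integral. For each $\xi$, we may replace $mf(L\xi)$ by $t$ and $R_Sx_S(1)$ by $x_S(q^{1/2})$, and likewise for $U$.

We have $b_m(L\xi)\to b(\xi)$ and $|b_m(L\xi)|\le C(1+|\log|\xi||)$. By (5), replacing $b_{m,j}$ with $a_L$, where $a$ is a truncation of $b_j$, changes the normalized traces in (i)–(iii) by an amount that is arbitrarily small in the limit. We may thus use (A.9) and (A.11) with $a=b_j$.

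By (A.10),

$$W^Tx_S(q^{1/2})\approx x_{S'}\big((p+rq)q^{1/2}\big)+x_{S'}^\perp(q).$$

Take $U=S$ in (A.11), with $B=I$, $WP_{S',k}W^T$ and $WW^T$ in turn. By (A.5) and (A.9), the inner products are asymptotically

$$\int qg,\qquad b_k\int p(p+rq)^2qg,\qquad\int\{(p+rq)^2+r(1-r)q\}qg.$$

Since $tqg=p$, this proves (i)–(iii).

For (iv), take $U=S'$, $a=1$ and $B=(W_1+2W_2)^T$. This gives

$$\operatorname{tr}\{W_1(W_1+2W_2)^T\}=N\mathcal I[p^2+2rpq]+o(N).$$

Since $R_S^2=I-P_S[1]$,

$$\operatorname{tr}(W_2W_2^T)=rm-\operatorname{tr}(P_S[1]E_T)-\operatorname{tr}(P_{S'}[1]E_T)+\operatorname{tr}(P_S[1]E_TP_{S'}[1]E_T).$$

By (A.9), $P_{S'}[1]x_T(F)\approx r\,x_{S'}(pF)$. Hence (A.11) evaluates the last three traces as $Nr\mathcal I[p]$, $Nr\mathcal I[p]$ and $Nr^2\mathcal I[p^2]$, up to $o(N)$. Finally,

$$p^2+2rpq-2rp+r^2p^2=(1-r)^2p^2.\qquad∎$$

### Proof of Lemma 4

Let $\mathcal N$ be the box on which all coordinates of $(u,v)$ are at most $(\log m)^{-2}$ in absolute value, while $\phi$ and $\beta$ vary over their whole ranges. For large $m$, $\mathcal N\subset\Theta$. By Theorem 1(a), with probability tending to one,

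$$|\tilde u_n|+|\tilde v_n|\le Cm^{-\epsilon}\log m,\qquad\nabla_{u,v}M_n(\tilde\theta_n)=0.\tag{A.12}$$

In this proof, $\lesssim$ means inequality up to a constant times a power of $\log m$. The symbol $\partial$ denotes any fixed partial derivative in the parameters, including that of order zero.

*Step 1: matrix bounds.* Write $\Sigma_S(\theta)=e^vR_S^{-1}A_{u,\phi}R_S^{-1}$, where $A_{u,\phi}=I+P_S[Q_{u,\phi}-1]$ and

$$Q_{u,\phi}=\frac{f_\theta}{\tau^2f}=\exp\{u_1-(\alpha-\alpha_0)\log(\langle\omega\rangle/L)+h_\eta-h_{\eta_0}+\zeta_{\eta,\phi}-\zeta_{\eta_0,\phi_0}\}.$$

Split the frequencies at $\Lambda=m^{4/(\alpha_0-d)}$. For $|\omega|\le\Lambda$, uniformly on $\mathcal N$,

$$Q_{u,\phi}\ge c,\qquad|\partial Q_{u,\phi}|\lesssim1,\qquad|\partial(Q_{u,\phi}-Q_{u,\phi_0})|\lesssim\langle\omega\rangle^{-\delta}.$$

For $|\omega|>\Lambda$ and large $m$, we have $1+|\partial Q|\le C\langle\omega\rangle^{(\alpha_0-d)/2}$. These frequencies contribute at most $Cm\Lambda^{-(\alpha_0-d)/2}=C/m$ to $\operatorname{tr}K_S[1+|\partial Q|]$. In particular, $I+K_S[Q]\ge c\Sigma_S$. Using $\|V_S\|\le1$ and (5), we obtain

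$$\begin{gathered}\|A_{u,\phi}^{-1}\|\le C,\qquad\|\partial A_{u,\phi}\|\lesssim1,\qquad\|\partial(A_{u,\phi}-I)\|_1\lesssim N,\\\|\partial(A_{u,\phi}-A_{u,\phi_0})\|_1\lesssim N^{1-\delta/d}.\end{gathered}\tag{A.13}$$

*Step 2: removing $\phi$ and $\beta$.* Let $\bar\mu=R_S(\beta^T\mathbf c(s_i))_{i\in S}$. Up to a term free of $\theta$,

$$l_S=-\tfrac m2v-\tfrac12\log\det A_{u,\phi}-\tfrac12e^{-v}(z_S-\bar\mu)^TA_{u,\phi}^{-1}(z_S-\bar\mu).$$

Write this as $l_S^{(0)}+l_S^{(1)}+l_S^{(2)}$, where

$$l_S^{(0)}=-\tfrac m2v-\tfrac12e^{-v}|z_S|^2,\qquad l_S^{(1)}=-\tfrac12\log\det A_{u,\phi_0}-\tfrac12e^{-v}z_S^T(A_{u,\phi_0}^{-1}-I)z_S.$$

Let $M^{(i)}=\sum_Sw_Sl_S^{(i)}$. For positive definite $A$ and $A+B$,

$$(A+B)^{-1}-A^{-1}=-(A+B)^{-1}BA^{-1},\qquad\log\frac{\det(A+B)}{\det A}=\int_0^1\operatorname{tr}\{(A+xB)^{-1}B\}\,dx.$$

Apply these identities with $B=A_{u,\phi_0}-I$ and with $B=A_{u,\phi}-A_{u,\phi_0}$. After differentiation, every term contains a factor $\partial B$, and its other factors have operator norm $\lesssim1$. A standard Gaussian vector $z$ satisfies $E|z^TB'z|\le\|B'\|_1$ for every matrix $B'$. The terms containing $\bar\mu$ have expected absolute value $\lesssim1$ by Lemma 2. Hence (A.13) gives, uniformly on $\mathcal N$,

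$$E|\partial M^{(1)}|\lesssim N,\qquad E|\partial M^{(2)}|\lesssim N^{1-\delta/d}.$$

On a box with bounded sides, the supremum of a smooth function is at most a constant times the sum of the averages of the absolute values of finitely many derivatives. This follows by applying the fundamental theorem of calculus in each coordinate. Since $\delta>d/2$, we conclude that

$$E\sup_{\mathcal N}|\partial M^{(1)}|\lesssim N,\qquad\sup_{\mathcal N}|\partial M^{(2)}|=o_p(N^{1/2}).\tag{A.14}$$

*Step 3: the score equations.* At $(u,v)=0$ we have $A_{u,\phi_0}=I$, with first derivatives $A_j=P_{S,j}$ and second derivatives $A_{jk}$. At that point,

$$\partial_{u_j}\partial_{u_k}l_S^{(1)}=-\tfrac12\operatorname{tr}(A_{jk}-A_jA_k)+\tfrac12z_S^T(A_{jk}-A_jA_k-A_kA_j)z_S,$$

$$\partial_{u_j}\partial_vl_S^{(1)}=-\tfrac12z_S^TA_jz_S,\qquad\partial_vl_S^{(1)}=\partial_v^2l_S^{(1)}=0.$$

Given the sites, the first two expressions have means $-\frac12\operatorname{tr}(A_jA_k)$ and $-\frac12\operatorname{tr}A_j$. Their conditional variances are $\lesssim N$, by (A.13) and $\|B\|_2^2\le\|B\|\,\|B\|_1$. Lemma 3 with $S'=S$ therefore gives

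$$\nabla_u^2M^{(1)}(0)=-\tfrac N2\{J+o_p(1)\},\qquad\nabla_u\partial_vM^{(1)}(0)=-\tfrac N2\{\mathcal I[bp]+o_p(1)\}.$$

By (A.12) and (A.14), the Hessian of $M^{(1)}$ changes by $o_p(N)$ between $0$ and $(\tilde u_n,\tilde v_n)$. Also $\partial_vM^{(0)}=-m/2+e^{-v}(m/2+Z_v)$. Minkowski's inequality and (5) give $Z_u=O_p(N^{1/2})$ and $Z_v=O_p(m^{1/2})$. The equations in (A.12) thus become

$$\begin{aligned}
Z_u+o_p(N^{1/2})&=\tfrac N2\{J+o_p(1)\}\tilde u_n+O_p(N)\tilde v_n,\\
Z_v+o_p(N^{1/2})&=\tfrac N2\{\mathcal I[bp]+o_p(1)\}^T\tilde u_n+\tfrac m2\{1+o_p(1)\}\tilde v_n.
\end{aligned}$$

Divide them by $N^{1/2}$ and $m^{1/2}$, respectively. In the unknowns $(N^{1/2}\tilde u_n,m^{1/2}\tilde v_n)$, the coefficient matrix converges to $\operatorname{diag}(J,1)/2$, because $N/m\to0$. These unknowns are therefore $O_p(1)$. The first equation now gives the expansion of $\tilde u_n$. Substituting it into the second gives that of $\tilde v_n$. ∎

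### Proof of Theorem 2

For symmetric $B$ and $B'$ determined by the sites,

$$\operatorname{cov}(z_S^TBz_S,\ z_{S'}^TB'z_{S'}\mid\text{sites})=2\operatorname{tr}(BWB'W^T).$$

Average Lemma 3 with weights $w_Sw_{S'}$, which is permitted because its remainders are uniform in $L^1$. Conditionally on the sites,

$$\begin{aligned}
2\operatorname{var}Z_u&=N\Gamma_n+o_p(N),\\
2\operatorname{cov}(Z_u,Z_v)&=N\mathcal I[bp^3]+O(N\rho_1)+o_p(N),\\
2\operatorname{var}Z_v&=m\rho_1+N\mathcal I[p^2]+O(N\rho_1)+o_p(N).
\end{aligned}$$

Also $\Gamma_n=\mathcal I[bb^Tp^4]+O(\rho_1)$.

Put $Z_*=Z_v-\psi^TZ_u$ and $\sigma_n^2=N+m\rho_1$. Both $N\rho_1/\sigma_n^2$ and $N\rho_1/(N^{1/2}\sigma_n)$ are at most $(N/m)^{1/2}$, which tends to zero. The conditional covariance matrix of $(Z_u/N^{1/2},Z_*/\sigma_n)$ is therefore $\Psi_n/2+o_p(1)$, where

$$\Psi_n=\begin{pmatrix}\Gamma_n&N^{1/2}\sigma_n^{-1}\mathcal I[bp^2p_*]\\[2pt]N^{1/2}\sigma_n^{-1}\mathcal I[bp^2p_*]^T&\sigma_n^{-2}\{m\rho_1+N\mathcal I[p_*^2]\}\end{pmatrix}.$$

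The components of $bp^2$ and the function $p_*$ are linearly independent. To see this, divide a linear relation by $p$ on $\{g>0\}$ and let $|\xi|\to\infty$. Since $bp\to0$, the coefficient of $p_*$ is zero, and (A3) removes the others. Their Gram matrix under $\mathcal I$ is thus positive definite. Together with $\Gamma_n\ge\mathcal I[bb^Tp^4]$, this gives

$$cI\le\Psi_n\le CI.$$

Given the sites, let $z$ be the whitened vector of all $n$ observations. Then $z_S=O_Sz$ with $O_SO_S^T=I$. Any fixed linear combination of $Z_u/N^{1/2}$ and $Z_*/\sigma_n$ has the form $z^TB_nz-\operatorname{tr}B_n$, with $B_n$ symmetric. The weights sum to one, so (A.13) gives

$$\|B_n\|\le C(\log m)^CN^{-1/2}\to0.$$

Diagonalizing $B_n$ shows that

$$E[\exp\{i(z^TB_nz-\operatorname{tr}B_n)\}\mid\text{sites}]=\exp\big[-\{1+O(\|B_n\|)\}\operatorname{tr}B_n^2\big].$$

Here $2\operatorname{tr}B_n^2$ is the conditional variance. Along any subsequence on which $\Psi_n\to\Psi$, bounded convergence therefore gives

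$$(Z_u/N^{1/2},Z_*/\sigma_n)\Rightarrow N(0,\Psi/2).$$

By Lemma 4,

$$(N^{1/2}\tilde u_n,\ m\tilde v_n/\sigma_n)=2(J^{-1}Z_u/N^{1/2},\ Z_*/\sigma_n)+o_p(1).$$

Under the same scaling, $\Omega_n$ becomes $2\operatorname{diag}(J^{-1},1)\Psi_n\operatorname{diag}(J^{-1},1)$, whose eigenvalues are bounded away from zero and infinity. Standardizing by this matrix gives the limit $N(0,I)$ along every such subsequence, and hence along the whole sequence. This standardization differs from that by $\Omega_n^{-1/2}$ by a nonrandom orthogonal matrix, which does not affect the limit. ∎

### Proof of Corollaries 1 and 2

For Corollary 1, put $\rho_1=m/n$ in (6) and use

$$\log(\tilde\kappa_n/\kappa_0)=\tilde u_{n,1}+\tilde v_n+(\tilde\alpha_n-\alpha_0)\log L,\qquad\tilde v_n=o_p(N^{-1/2}).$$

The asymptotic variance of $\tilde v_n$ is $2/n+2m^{\lambda-2}\mathcal I[p_*^2]$, with $\mathcal I[p_*^2]>0$. Both parts follow.

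For Corollary 2 we have $b=1$. Use polar coordinates and

$$\int_0^\infty(1+x^{\alpha_0}/A)^{-k}x^{d-1}dx=A^\lambda\,\mathrm B(\lambda,k-\lambda)/\alpha_0.$$

This gives the formula for $J$ and the recursion $\mathcal I[p^{k+1}]=(1-\lambda/k)\mathcal I[p^k]$. Hence $\psi=1/(1-\lambda)$, and

$$\frac{\mathcal I[p^4]}J=\frac{(2-\lambda)(3-\lambda)}6,\qquad\frac{\mathcal I[p^3q]}J=\frac{\lambda(2-\lambda)}6,\qquad\frac{\mathcal I[p^2q^2]}J=\frac{\lambda(1+\lambda)}6.$$

These yield (7) and the formula for $\mathcal I[p_*^2]$.

The second factor of (7) is at least $(1-\lambda/2)(1-\lambda/3)$. The logarithm of this product is strictly concave in $\lambda$ and equals $-\lambda\log3$ at $\lambda=0$ and $\lambda=1$. The product therefore exceeds $3^{-\lambda}$ on $(0,1)$. Maximum likelihood is the case $m=n$, in which the second factor equals one. ∎
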